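# A Characterization of Model-Preserving Covariation for Gaussian Ancestral Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-preserving sensitivity analysis multiplies the entries of a Gaussian covariance matrix by factors chosen so that the conditional independences of the model remain true. Several such covariation schemes are known, and they have been fully described for a single independence statement and for decomposable undirected graphs. We determine all of them for every maximal ancestral graph. This covers all Bayesian networks, all undirected graphs, and the independence models obtained from Bayesian networks with hidden and selection variables. The factors must satisfy explicit quadratic binomial equations, which can be read from the graph in polynomial time. For a class of graphs containing all Bayesian networks and undirected graphs, we also determine which schemes always return a positive definite matrix. For arbitrary lists of independence statements, in contrast, recognizing a model-preserving scheme is as hard as deciding whether a system of polynomial equations has a real solution.

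## 1. Introduction

The parameters of a graphical model are estimated or elicited, so conclusions drawn from the model should be checked against changes in their values. When one parameter is changed, others may have to *covary* for the result to stay in the model. In a discrete Bayesian network (BN) it is enough to restore the sum of one conditional distribution (Chan and Darwiche, 2002). In a Gaussian BN the usual practice is to perturb the covariance matrix (Gómez-Villegas et al., 2013). Its entries are tied together by the missing edges of the graph, and most perturbations break these ties.

Görgen and Leonelli (2020) proposed to multiply the covariance matrix entrywise by a second matrix, which we call a multiplier. Their main theorems show that total, partial, and suitable row-based and column-based multipliers preserve a conditional independence statement. These conditions are sufficient only, and positive semidefiniteness of the perturbed matrix is assumed.

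Leonelli (2026) obtained necessary and sufficient conditions in two cases. A single statement with a non-empty conditioning set is preserved exactly when a block of the multiplier has rank one. A connected decomposable undirected model is preserved exactly when this holds along a junction tree. For more general graphs, that paper determines which independences survive a change made with no covariation, and which entries can be varied alone.

Related symmetries have been studied in algebraic statistics, where a grading of the ideal of a model yields a family of model-preserving multipliers. Sullivant (2008) found such gradings for BNs, and Misra and Sullivant (2021, 2022) found classes of graphs whose models have monomial parametrizations. Draisma et al. (2013) and Draisma and Zwiernik (2017) describe the linear changes of the random vector that preserve a model. Apart from rescalings, multipliers are not of this kind. The continuous linear symmetries of a given model can be computed by the algorithms of Kahle and Vill (2024) and Biaggi et al. (2026).

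Outside the decomposable case, independence statements can no longer be treated one at a time: a multiplier can preserve a BN without preserving its defining statements separately. Below we characterize the model-preserving multipliers, of arbitrary signs, for every maximal ancestral graph (Theorem 6). The conditions come from treks between non-adjacent vertices and from a second family of treks whose endpoints are adjacent. We then show that the problem is intractable for arbitrary lists of statements (Theorem 9). Finally, for a class including all BNs and undirected graphs, we replace the assumption of positive definiteness by an exact criterion (Theorem 10).

## 2. Conditional Independence and Gaussian Ancestral Graph Models

Let $Y=(Y_v)_{v\in V}$ be a Gaussian vector with mean zero and positive definite covariance matrix $\Sigma=(\sigma_{ab})$. For disjoint $A,B,C\subseteq V$ we have (Drton et al., 2009, Proposition 3.1.13)
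$$A\perp\!\!\!\perp B\mid C\iff \operatorname{rank}\Sigma_{A\cup C,B\cup C}=\#C. \tag{1}$$
We first recall the graphs used to represent such statements, and then their Gaussian models.

### 2.1 Ancestral Graphs and Treks

A mixed graph $G=(V,E)$ has no loops and at most one edge between two vertices, of the form $a-b$, $a\to b$ or $a\leftrightarrow b$. We write $G_W$ for the subgraph induced by $W\subseteq V$, and $G-v$ for $G_{V\setminus\{v\}}$. The parents, spouses and family of $v$ are
$$\operatorname{pa}(v)=\{p:p\to v\},\qquad \operatorname{sp}(v)=\{s:s\leftrightarrow v\},\qquad \operatorname{fa}(v)=\operatorname{pa}(v)\cup\{v\}.$$

Walks may repeat vertices and may have length zero. We call $a$ an *ancestor* of $b$, and $b$ a *descendant* of $a$, if a directed walk leads from $a$ to $b$. We call $a$ *anterior* to $b$, written $a\in\operatorname{ant}(b)$, if the same holds with undirected edges also allowed. An inner position of a walk is a *collider* if both of its edges have an arrowhead there.

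**Definition 1** (Richardson and Spirtes, 2002). A mixed graph is *ancestral* if it has no directed cycle, no vertex is an ancestor of one of its spouses, and no arrowhead points at an endpoint of an undirected edge. It is a *maximal ancestral graph* (MAG) if, in addition, no two non-adjacent vertices are joined by a path on which every inner vertex is both a collider and an ancestor of an endpoint.

Undirected graphs and directed acyclic graphs are MAGs, and so is every induced subgraph of a MAG. In an ancestral graph, a vertex with an arrowhead is anterior only to its descendants. In particular, $\operatorname{ant}(v)$ contains no child and no spouse of $v$.

A *trek* is a walk without colliders, and we write $a\sim b$ if a trek joins $a$ and $b$. In an ancestral graph a trek has the form
$$a\leftarrow\cdots\leftarrow s\ \cdots\ t\to\cdots\to b,$$
where the middle part is a single vertex $s=t$, an edge $s\leftrightarrow t$, or an undirected walk. Each of its vertices is anterior to $a$ or to $b$.

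### 2.2 Gaussian Ancestral Graph Models

Delete the directed edges of an ancestral graph. The remaining connected components are of two kinds. A *district* is a single vertex or has only bidirected edges. An *undirected component* has at least two vertices and only undirected edges.

The parameters of the model are two matrices.

- The matrix $\Lambda=(\lambda_{ab})$ has unit diagonal, entries $\lambda_{pv}=-\beta_{pv}\in\mathbb R$ for $p\to v$, and zeros elsewhere.
- The matrix $\Omega=(\omega_{ab})$ is positive definite and block diagonal, with one block for each component. For a district $D$, the block $\Omega_{D,D}$ vanishes off the diagonal except at bidirected edges. For an undirected component $U$, the inverse block $\Theta=(\theta_{ab})=\Omega_{U,U}^{-1}$ vanishes off the diagonal except at undirected edges.

Put $\Pi=\Lambda^{-1}$. Its entry $\pi_{ab}$ is the sum, over directed paths from $a$ to $b$, of the products of the coefficients $\beta$. The model $\mathcal A_G$ consists of the matrices $\Sigma$ such that
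$$\Sigma=\Pi^\top\Omega\,\Pi,\qquad\text{or equivalently}\qquad \Lambda^\top\Sigma=\Omega\,\Pi. \tag{2}$$
For directed acyclic and undirected graphs these are the usual Gaussian models.

**Lemma 2** (Richardson and Spirtes, 2002, Section 8; Sadeghi and Lauritzen, 2014). *For a MAG $G$ and a positive definite $\Sigma$ the following are equivalent:*

(a) *$\Sigma\in\mathcal A_G$;*

(b) *$\Sigma$ satisfies the global Markov property of $G$;*

(c) *$(\Sigma_{W,W}^{-1})_{uv}=0$ for all distinct non-adjacent $u,v$, where $W=\operatorname{ant}(u)\cup\operatorname{ant}(v)$.*

Here $\Sigma_{W,W}^{-1}$ is the inverse of the submatrix. Our proofs use (b) only for undirected graphs, where it says that separation implies conditional independence. We also need three standard consequences of (2), valid for all ancestral graphs.

**(P1)** The column $(\beta_{pv})_{p\in\operatorname{pa}(v)}$ contains the regression coefficients of $Y_v$ on its parents, because $(\Omega\Pi)_{vp}=0$ for $p\in\operatorname{pa}(v)$. Hence $\Lambda$ and $\Omega=\Lambda^\top\Sigma\Lambda$ are continuous functions of $\Sigma$.

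**(P2)** If $W$ is an *anterior set*, meaning that $\operatorname{ant}(w)\subseteq W$ for all $w\in W$, then $\Sigma_{W,W}\in\mathcal A_{G_W}$, with parameters $\Lambda_{W,W}$ and $\Omega_{W,W}$.

**(P3)** The entry $\sigma_{ab}=\sum_{s,t}\pi_{sa}\omega_{st}\pi_{tb}$ is a non-zero function of the parameters if and only if $a\sim b$. To exclude cancellation, take positive parameters on directed and bidirected edges. On each undirected component let $\Theta$ be the identity plus the graph Laplacian, so that $\Theta^{-1}$ has positive entries.

## 3. Model-Preserving Sensitivity Analysis

A *multiplier* is a symmetric real matrix $\Delta=(\delta_{ab})$ with non-zero entries and positive diagonal. It acts by the Schur product $\Phi_\Delta(\Sigma)=\Delta\circ\Sigma=(\delta_{ab}\sigma_{ab})$. Our $\Delta$ stands for the product of the variation and covariation matrices of Görgen and Leonelli (2020), so one-way and multi-way analyses are treated together. We use their notion of preservation in the form given by Leonelli (2026).

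**Definition 3.** A multiplier $\Delta$ is *model-preserving* for a set $\mathcal A$ of positive definite matrices if $\Delta\circ\Sigma\in\mathcal A$ whenever $\Sigma\in\mathcal A$ and $\Delta\circ\Sigma$ is positive definite. If $\mathcal A=\mathcal A_G$, we say that $\Delta$ *preserves* $G$.

### 3.1 Known Covariation Schemes

If $\Delta_{A\cup C,B\cup C}$ has rank one, then $\Phi_\Delta$ rescales the rows and columns of $\Sigma_{A\cup C,B\cup C}$. By (1) it preserves $A\perp\!\!\!\perp B\mid C$. The total, partial, row-based and column-based schemes in the theorems of Görgen and Leonelli (2020) all have this form. Theorem 1 of Leonelli (2026) gives the converse when $C\neq\emptyset$. Theorem 11 of the same paper shows that a connected decomposable graph is preserved exactly when the rank condition holds for the separation given by each edge of a junction tree.

### 3.2 The Group of Model-Preserving Multipliers

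We call a multiplier with $\delta_{ab}=r_ar_b$ a *rescaling*. It replaces each $Y_a$ by $r_aY_a$ and so preserves every conditional independence. The next result, proved in Appendix A.1, lets us work near the identity matrix $I$ and argue by induction on the graph.

**Proposition 4.** *Let $G$ be a MAG.*

(a) *A multiplier $\Delta$ preserves $G$ if and only if $\Delta\circ\Sigma\in\mathcal A_G$ for all $\Sigma\in\mathcal A_G$ near $I$. If it does not preserve $G$, then $\Delta\circ\Sigma\notin\mathcal A_G$ for almost all parameter values.*

(b) *The multipliers preserving $G$ form a group under the Schur product.*

(c) *If $\Delta$ preserves $G$, then $\Delta_{W,W}$ preserves $G_W$ for every $W\subseteq V$.*

## 4. Characterization of Model-Preserving Multipliers

### 4.1 Maximal Ancestral Graphs

We now identify the treks that constrain a multiplier.

**Definition 5.** A parent $c$ of $v$ is *exposed* if there is a path
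$$u\to x_1\leftrightarrow\cdots\leftrightarrow x_k=c\qquad\text{or}\qquad u\leftrightarrow x_1\leftrightarrow\cdots\leftrightarrow x_k=c,\qquad k\geq1,$$
where $x_1,\dots,x_k\in\operatorname{pa}(v)$ and $u\ne v$ is not adjacent to $v$.

Let $c,j,\dots,p,v$ be a trek with at least two edges, where $j$ is its second vertex and $p$ its penultimate vertex. These two may coincide. The trek is *binding* if

(i) $c$ and $v$ are distinct and non-adjacent, or

(ii) $c$ is an exposed parent of $v$ and the first edge of the trek has an arrowhead at $c$.

The paths that expose a parent have the same shape as the initial part of a discriminating path, a notion used to decide Markov equivalence of MAGs (Ali et al., 2009).

**Theorem 6.** *A multiplier $\Delta$ preserves a maximal ancestral graph $G$ if and only if*
$$\delta_{cv}\,\delta_{jp}=\delta_{cp}\,\delta_{jv} \tag{3}$$
*for every binding trek $c,j,\dots,p,v$ of $G$.*

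The proof occupies Appendices A.2 to A.4.

There may be infinitely many binding treks, but (3) involves only the first and the last edge. There are therefore at most $4(\#E)^2$ equations. They can be listed in polynomial time. Exposed parents are found by a search along bidirected edges inside $\operatorname{pa}(v)$, and the existence of a trek with given first and last edges is a reachability question.

For a multiplier with positive entries, the equations are linear in the numbers $\log\delta_{ab}$. Suppose that an analyst prescribes positive factors for some entries of $\Sigma$ and requires some others to stay fixed. One linear system then decides whether a positive model-preserving covariation exists, and gives all of them.

### 4.2 Undirected Graphs and Bayesian Networks

In an undirected graph every walk is a trek and there are no parents. Write $N[v]$ for the set consisting of $v$ and its neighbours. Theorem 6 then reads as follows.

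**Corollary 7.** *A multiplier $\Delta$ preserves an undirected graph if and only if $\Delta_{N[u],N[v]}$ has rank one for all distinct non-adjacent $u,v$ in the same connected component.*

For BNs the two kinds of binding trek merge into one condition, as we check in Appendix A.5.

**Corollary 8.** *A multiplier $\Delta$ preserves a directed acyclic graph if and only if (3) holds for all pairs of edges $j\to c$ and $p\to v$ such that*

- *neither of $\operatorname{fa}(c)$ and $\operatorname{fa}(v)$ contains the other, and*
- *$j$ and $p$ have a common ancestor.*

**Example 1.** A single statement $A\perp\!\!\!\perp B\mid C$, with $A$, $B$, $C$ non-empty, defines a BN. List the vertices of $C$, then $A$, then $B$, then the rest, and draw all forward edges except those from $A$ to $B$. Two families are incomparable exactly when they belong to a vertex of $A$ and a vertex of $B$. The first vertex of $C$ is an ancestor of every vertex.

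The equations for the last vertices of $A$ and $B$ say that $\Delta_{A\cup C,B\cup C}$ has rank one, and this implies the others. We thus recover the single-statement results recalled in Section 3.1.

### 4.3 Arbitrary Conditional Independence Statements

For a finite list $\mathrm{CI}$ of statements, let $\mathcal A_{\mathrm{CI}}$ be the set of positive definite matrices satisfying all of them. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of a system of integer polynomial equations. It contains NP.

**Theorem 9.** *Given a list $\mathrm{CI}$ and a rational multiplier $\Delta$, it is $\exists\mathbb R$-complete to decide whether $\Delta$ fails to be model-preserving for $\mathcal A_{\mathrm{CI}}$. This holds even for multipliers that double one covariance and fix all other entries.*

In Appendix A.6 we deduce this from the hardness of Gaussian conditional independence implication, due to Boege (2021). Unless $\mathrm P=\exists\mathbb R$, no polynomial-time criterion extends Theorem 6 to arbitrary lists.

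## 5. Positive Definiteness

Definition 3 places no requirement on matrices whose image is not positive definite. Görgen and Leonelli (2020) raise the definiteness of the perturbed matrix as a topic for further research. Here we determine when it holds throughout the model.

Call $C\subseteq V$ a *root set* if it is an undirected component, or a non-empty subset of a district whose vertices are pairwise joined by bidirected edges. Let $\operatorname{de}(C)$ be the set of descendants of vertices of $C$.

**Theorem 10.** *Let $G$ be a MAG whose bidirected edges form a chordal graph, and let $\Delta$ be a multiplier. Then $\Delta\circ\Sigma$ is positive definite for every $\Sigma\in\mathcal A_G$ if and only if*
$$\Delta_{\operatorname{de}(C),\operatorname{de}(C)}\ \text{ is positive semidefinite for every root set } C. \tag{4}$$
*Consequently, $\Phi_\Delta(\mathcal A_G)\subseteq\mathcal A_G$ if and only if (4) holds and (3) holds for every binding trek.*

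The proof is in Appendix A.7. For purely bidirected graphs, criterion (4) belongs to the theory of Schur products and matrix completions (Paulsen et al., 1989). For a BN, it asks for one positive semidefinite block for each vertex without parents. For a connected undirected graph, it asks that $\Delta$ itself be positive semidefinite.

## 6. Illustrations

### 6.1 A Non-Decomposable Undirected Model

Let $G$ be a chordless cycle on at least four vertices. Given two distinct edges, we can choose an endpoint of each so that the chosen vertices are distinct and non-adjacent. Fix an edge $x-x'$. By Corollary 7, the ratio $\delta_{xy}/\delta_{x'y}$ does not change when $y$ moves along any other edge, so it is constant in $y$.

Hence $\Delta$ has rank one and is a rescaling. In this model, no model-preserving multiplier changes the absolute value of any correlation.

### 6.2 A Bayesian Network

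Consider the edges $1\to3$, $1\to4$, $2\to3$ and $2\to4$. The model is defined by $1\perp\!\!\!\perp2$ and $3\perp\!\!\!\perp4\mid\{1,2\}$. Corollary 8 gives
$$\delta_{34}\delta_{11}=\delta_{13}\delta_{14},\qquad \delta_{34}\delta_{22}=\delta_{23}\delta_{24}.$$
A variation of $\sigma_{13}$ by a factor $\delta$ can therefore be compensated by multiplying $\sigma_{24}$ and $\sigma_{34}$ by $\delta$. The block of this multiplier with rows $3,1,2$ and columns $4,1,2$ is
$$\begin{pmatrix}\delta&\delta&1\\ 1&1&\delta_{12}\\ \delta&\delta_{12}&1\end{pmatrix}.$$
For $\delta^2\ne1$, no value of $\delta_{12}$ gives it rank one. The multiplier thus preserves the network, although it does not preserve the second statement on its own. By Theorem 10 it maps the whole model into itself exactly when $0<|\delta|\le1$.

### 6.3 A Network with a Hidden Variable

Consider $1\to2\leftrightarrow3\leftarrow4$ together with $2\to5$ and $3\to5$. The bidirected edge represents a hidden common cause. We keep the variances fixed, so $\Delta$ has unit diagonal. Treks of type (i) give
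$$\delta_{15}=\delta_{12}\delta_{25},\qquad \delta_{45}=\delta_{34}\delta_{35}.$$
Both parents of $5$ are exposed. The treks $2\leftrightarrow3\to5$ and $3\leftrightarrow2\to5$ give
$$\delta_{25}=\delta_{23}\delta_{35},\qquad \delta_{35}=\delta_{23}\delta_{25}.$$
The other two treks of type (ii) repeat the first pair of equations. For positive multipliers, $\sigma_{23}$ must therefore stay fixed, while $\sigma_{25}$ and $\sigma_{35}$ must vary together. This shows that treks of type (ii) cannot be omitted from Theorem 6.

## 7. Discussion

Theorem 6 describes every multiplicative covariation scheme that is valid throughout a Gaussian MAG model. The examples show that a model can admit schemes which its individual statements do not, and that it can also admit nothing beyond rescalings. In the latter case, a covariation that changes the size of a correlation has to depend on the numerical value of $\Sigma$.

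Some cases remain outside our results. Theorem 10, unlike Theorem 6, assumes that the bidirected edges form a chordal graph. We have also not treated multipliers with zero entries, or chain graph models that are not equivalent to a MAG.

## Appendix A. Proofs

### A.1 Proof of Proposition 4

(a) The matrix $\Delta\circ\Sigma$ is positive definite for $\Sigma$ near $I$, so the condition is necessary. By Lemma 2(c), $\mathcal A_G$ is cut out of the positive definite cone by finitely many minors. Evaluated at $\Delta\circ\Sigma$, these minors are rational functions of the parameters of $\Sigma$. If they all vanish near $I$, they vanish identically and $\Delta$ preserves $G$. Otherwise one of them is non-zero almost everywhere.

(b) Let $X$ be the real Zariski closure of $\mathcal A_G$. By Lemma 2(c), its positive definite points are exactly those of $\mathcal A_G$. So $\Phi_\Delta(X)=X$ implies that $\Delta$ preserves $G$.

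Conversely, let $\Delta$ preserve $G$ and let $g$ be a polynomial vanishing on $\mathcal A_G$. Then $g(\Delta\circ\Sigma)$ vanishes for $\Sigma\in\mathcal A_G$ near $I$, and hence on all of $\mathcal A_G$. This gives $\Phi_\Delta(X)\subseteq X$. Since $\Phi_\Delta$ is linear and invertible, the sets $\Phi_\Delta^k(X)$ form a descending chain of algebraic sets. The chain stabilizes, and invertibility gives $\Phi_\Delta(X)=X$. The multipliers with this property form a group.

(c) Let $S\in\mathcal A_{G_W}$ be such that $S'=\Delta_{W,W}\circ S$ is positive definite. Setting the remaining edge parameters to zero shows that $S\oplus I\in\mathcal A_G$. Hence $S'\oplus\operatorname{diag}(\delta_{xx})_{x\notin W}\in\mathcal A_G$. By (P1), the parameters $\Lambda$ and $\Omega$ of this matrix are each the direct sum of a block on $W$ and a diagonal matrix. The blocks on $W$ are parameters for $G_W$, so $S'\in\mathcal A_{G_W}$. ∎

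### A.2 A Linear Lemma

The main tool describes the diagonal matrices $M$ for which a given off-diagonal entry of $\Sigma^{-1}M\Sigma$ vanishes on a model. For a district $D$, let $\operatorname{fa}(D)$ be the union of the families of its vertices.

**Lemma 11.** *Let $H$ be an ancestral graph, let $u\neq p$ be vertices, and let $M=\operatorname{diag}(m_x)$. Then $(\Sigma^{-1}M\Sigma)_{up}=0$ for all $\Sigma\in\mathcal A_H$ near $I$ if and only if $m_c=m_j$ for every trek $c,j,\dots,p$ with at least one edge such that*

- *$c=u$, or*
- *the first edge has an arrowhead at $c$, and $u\in\operatorname{fa}(D)$ for the district $D$ of $c$.*

*Proof.* Let $\mathcal D$ be the set of districts $D$ with $u\in\operatorname{fa}(D)$. Sorting the treks by their first edge, the stated condition consists of four requirements:

- (L1) $m_c=m_j$ if $c\in D\in\mathcal D$, $j\to c$ and $j\sim p$;
- (L2) $m_c=m_j$ if $c\in D\in\mathcal D$, $j\leftrightarrow c$ and $j$ is an ancestor of $p$;
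- (L3) $m_u=m_j$ if $u\to j$ and $j$ is an ancestor of $p$;
- (L4) $m_u=m_j$ if $u-j$ and $j\sim p$.

Write $[M,Z]=MZ-ZM$, which has entries $(m_a-m_b)z_{ab}$. From (2) and $\Sigma^{-1}=\Lambda\Omega^{-1}\Lambda^\top$ we obtain
$$\Sigma^{-1}M\Sigma=M-[M,\Lambda]\,\Pi+\Lambda\Omega^{-1}\bigl([M,\Omega]\,\Pi-[M,\Lambda^\top]\,\Sigma\bigr).$$
We take the entry $(u,p)$ and split the last term along the blocks of $\Omega$. The vertices of an undirected component $U$ have no parents, so $U$ contributes only if $u\in U$. On this block $\Theta[M,\Theta^{-1}]=-[M,\Theta]\Theta^{-1}$, and $(\Omega\Pi)_{jp}=\sigma_{jp}$ for $j\in U$. Therefore
$$\begin{aligned}(\Sigma^{-1}M\Sigma)_{up}={}&\sum_{D\in\mathcal D}\Lambda_{u,D}\,\Omega_{D,D}^{-1}\,h_D+\sum_{j:\,u\to j}(m_u-m_j)\beta_{uj}\pi_{jp}\\&-\sum_{j:\,u-j}(m_u-m_j)\theta_{uj}\sigma_{jp},\end{aligned} \tag{5}$$
where $h_D=(h_c)_{c\in D}$ and
$$h_c=\sum_{j:\,j\to c}(m_c-m_j)\beta_{jc}\sigma_{jp}+\sum_{j:\,j\leftrightarrow c}(m_c-m_j)\omega_{cj}\pi_{jp}. \tag{6}$$
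Under (L1) to (L4) every term vanishes, which proves sufficiency.

Now suppose that (5) vanishes near $I$. It then vanishes as a rational function of the parameters.

*Step 1: $h_c=0$ for all $c\in D\in\mathcal D$.* Fix $D\in\mathcal D$. Apart from the factor $\Omega_{D,D}^{-1}$, everything in (5) is polynomial in the entries of $\Omega_{D,D}$. Multiplying by $\det\Omega_{D,D}$ gives
$$\Lambda_{u,D}\operatorname{adj}(\Omega_{D,D})\,h_D=0\qquad\text{whenever }\det\Omega_{D,D}=0.$$
Take positive values $\omega_{st}$ on the bidirected edges of $D$ and a positive vector $y\in\mathbb R^D$. Substitute
$$\omega_{tt}=-y_t^{-1}\sum_{s\in\operatorname{sp}(t)}\omega_{st}y_s,\qquad t\in D. \tag{7}$$
Then $-\operatorname{diag}(y)\Omega_{D,D}\operatorname{diag}(y)$ is the Laplacian of a connected graph with positive weights. The kernel of $\Omega_{D,D}$ is thus spanned by $y$, and its adjugate is a non-zero multiple of $yy^\top$. Since $u\in\operatorname{fa}(D)$, the polynomial $\Lambda_{u,D}\,y$ is not zero. Hence $y^\top h_D$ vanishes identically after the substitution.

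As $\Sigma$ is linear in $\Omega$, we can write $h_c=g_c+\sum_{t\in D}\omega_{tt}g_{ct}$, where $g_c$ and $g_{ct}$ do not involve the diagonal of $\Omega_{D,D}$. We have $g_{cc}=0$, because $c$ is not an ancestor of any of its parents. So
$$\sum_{c\in D}y_cg_c-\sum_{t\in D}y_t^{-1}\Bigl(\sum_{s\in\operatorname{sp}(t)}\omega_{st}y_s\Bigr)\Bigl(\sum_{c\in D\setminus\{t\}}y_cg_{ct}\Bigr)=0.$$
This is a Laurent polynomial in $y$, and $y_t^{-1}$ occurs only in the summand indexed by $t$. If $\#D\geq2$, the first bracket of that summand is non-zero, so all $g_{ct}$ vanish. If $\#D=1$, this is already known. It follows that all $g_c$ vanish too, and hence $h_c=0$ for all parameter values.

*Step 2: (L1), (L2) and (L3) hold.* Take an edge between $j$ and $c$ as in (L1) or (L2). Delete all other edges with an arrowhead at $c$ by setting their parameters to zero. Only the term of $j$ remains in (6), and it suffices to show that its last factor is still non-zero.

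In (L2), a directed path from $j$ to $p$ avoids $c$, since $j$ is a spouse of $c$. So $\pi_{jp}$ remains non-zero.

In (L1), if $c$ is an ancestor of $p$, then the trek $j\to c\to\dots\to p$ survives the deletion. Otherwise $c$ is anterior to neither $j$ nor $p$, so every trek between them avoids $c$. In both cases $\sigma_{jp}$ remains non-zero by (P3).

This proves (L1) and (L2). Requirement (L3) is (L1) applied to the edge $u\to j$.

*Step 3: (L4) holds.* Let $u$ lie in an undirected component $U$. By Step 2, identity (5) reduces to
$$\sum_{j:\,u-j}(m_u-m_j)\theta_{uj}\sum_{t\in U}(\Theta^{-1})_{jt}\pi_{tp}=0.$$
Multiply by $\det\Theta$ and make the substitution (7) for $\Theta$, with neighbours in place of spouses. This gives
$$\Bigl(\sum_{j:\,u-j}(m_u-m_j)\theta_{uj}y_j\Bigr)\Bigl(\sum_{t\in U}y_t\pi_{tp}\Bigr)=0.$$
If a vertex of $U$ is joined to $p$ by a trek, then $U$ contains an ancestor of $p$, and the second factor is non-zero. The first factor then vanishes identically, which gives (L4). ∎

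### A.3 Three Special Configurations

Replacing $\delta_{ab}$ by $\delta_{ab}/\sqrt{\delta_{aa}\delta_{bb}}$ affects neither the equations (3) nor, by Proposition 4(b), model preservation. In this subsection and the next we therefore assume that $\Delta$ has unit diagonal. We write $\Sigma'=\Delta\circ\Sigma$, and we say that $\Delta$ preserves $G_W$ if $\Delta_{W,W}$ does.

If $\Delta$ preserves a MAG $H$, then so does its entrywise inverse. Hence, as $\Sigma$ ranges over a small neighbourhood of $I$ in $\mathcal A_H$, so does $\Sigma'$.

**Lemma 12.** *Let $G$ be a MAG in which every edge at $v$ has the form $p\to v$, and let $u\ne v$ be non-adjacent to $v$. Suppose that $\Delta$ preserves $H=G-v$. Then the following are equivalent:*

- *$(\Sigma'^{-1})_{uv}=0$ for all $\Sigma\in\mathcal A_G$ near $I$;*
- *equation (3) holds for every $p\in\operatorname{pa}(v)$ and every trek $c,j,\dots,p$ of $H$ listed in Lemma 11.*

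*Proof.* Let $W=V\setminus\{v\}$ and $S=\Sigma'_{W,W}$. For $p\in\operatorname{pa}(v)$ put $M_p=\operatorname{diag}(\delta_{xv}/\delta_{xp})_{x\in W}$. For $x\in W$ we have $\sigma_{xv}=\sum_p\beta_{pv}\sigma_{xp}$, and so $\sigma'_{xv}=\sum_p\beta_{pv}(M_pS)_{xp}$. By block inversion, $(\Sigma'^{-1})_{uv}$ is a non-zero multiple of
$$(S^{-1}\Sigma'_{W,v})_u=\sum_{p\in\operatorname{pa}(v)}\beta_{pv}\,(S^{-1}M_pS)_{up}.$$
The coefficients $\beta_{pv}$ vary freely near zero. Independently, $S$ ranges over a neighbourhood of $I$ in $\mathcal A_H$. So the sum vanishes identically if and only if each $(S^{-1}M_pS)_{up}$ does. Lemma 11 now applies, and for $M_p$ the equation $m_c=m_j$ is (3). ∎

**Lemma 13.** *Theorem 6 holds for connected undirected graphs.*

*Proof.* Here the equations are $\delta_{uv}\delta_{jp}=\delta_{up}\delta_{jv}$ for all distinct non-adjacent $u,v$ and all edges $u-j$ and $p-v$.

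Let $\Delta$ preserve $G$, and take such $u,v,j,p$. Suppose first that $u$ and $p$ are connected in $G-v$. Let $G^*$ be the MAG obtained from $G-v$ by adding $v$ with the single edge $p\to v$. The inverse of a matrix in $\mathcal A_{G^*}$ vanishes at all non-edges of $G$, so $\mathcal A_{G^*}\subseteq\mathcal A_G$. Hence $(\Sigma'^{-1})_{uv}=0$ for $\Sigma\in\mathcal A_{G^*}$ near $I$. By Proposition 4(c), $\Delta$ preserves $G-v$. Lemma 12, applied to $G^*$ and a walk $u,j,\dots,p$ in $G-v$, gives the equation.

Otherwise $v$ separates both $u$ and $j$ from $p$. For $x\in\{u,j\}$, both $\Sigma$ and $\Sigma'$ then satisfy $\sigma_{xp}\sigma_{vv}=\sigma_{xv}\sigma_{vp}$. By (P3) we can choose $\Sigma$ near $I$ with no zero entry. So $\delta_{xv}/\delta_{xp}=\delta_{vv}/\delta_{vp}$ for both values of $x$, which again gives the equation.

Conversely, assume the equations and fix distinct non-adjacent $u,v$. Let $Q$ be the connected component of $v$ after deleting $N[u]$. Let $C$ be the set of vertices outside $Q$ with a neighbour in $Q$, and put $R=V\setminus(Q\cup C)$. Then $u\in R$, every vertex of $C$ is adjacent to $u$, and no edge joins $R$ to $Q$.

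Take edges $x-x'$ with $x\in R$ and $y-y'$ with $y\in Q$. The equations give $\delta_{xy}/\delta_{x'y}=\delta_{xy'}/\delta_{x'y'}$. The edges meeting $Q$ connect $Q\cup C$, so rows $x$ and $x'$ of $\Delta_{R\cup C,Q\cup C}$ are proportional. The edges meeting $R$ connect $R\cup C$, because each vertex of $R$ reaches $C$ through $R$, and each vertex of $C$ is adjacent to $u$. The block therefore has rank one.

By (1), the statement $R\perp\!\!\!\perp Q\mid C$ passes from $\Sigma$ to $\Sigma'$. Since $R,Q,C$ partition $V$, this gives $(\Sigma'^{-1})_{uv}=0$. ∎

**Lemma 14.** *Let $u,v$ be distinct non-adjacent vertices of a MAG $G$, neither of which meets an undirected edge. Suppose that $V=\operatorname{ant}(u)\cup\operatorname{ant}(v)$, while $\operatorname{ant}(v)\cup\{u\}$ and $\operatorname{ant}(u)\cup\{v\}$ are proper subsets of $V$. Let $\Delta$ preserve all proper induced subgraphs of $G$. Then $\Delta$ preserves $G$ if and only if*
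$$\delta_{uv}\delta_{qp}=\delta_{up}\delta_{qv}\qquad\text{for all }q\in\operatorname{pa}(u),\ p\in\operatorname{pa}(v)\text{ with }q\sim p.$$

*Proof.* Neither of $u,v$ is anterior to the other. Hence neither has a child, and $V\setminus\{u\}$ and $V\setminus\{v\}$ are anterior sets. Also $\operatorname{sp}(u)\subseteq\operatorname{ant}(v)$ and $\operatorname{sp}(v)\subseteq\operatorname{ant}(u)$.

Let $\Sigma\in\mathcal A_G$ be near $I$. Define $\Lambda'$, with coefficients $\beta'$, by regressing each variable on its parents under $\Sigma'$. Put $\Pi'=\Lambda'^{-1}$ and $\Omega'=\Lambda'^\top\Sigma'\Lambda'$.

By (P2) and the hypothesis, the restriction of $\Sigma'$ to any proper anterior set lies in the corresponding model. By (P1), its parameters are the restrictions of $\Lambda'$ and $\Omega'$. Thus $\Omega'$ has the form required by $G$, except possibly for the entry $\omega'_{uv}$. So $\Sigma'\in\mathcal A_G$ if and only if $\omega'_{uv}=0$.

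*Step 1: two orthogonality relations.* We claim that
$$\sum_x\pi_{sx}\,\delta_{ux}\,\lambda'_{xv}=0\qquad\text{for }s\in\operatorname{sp}(u), \tag{8}$$
$$\sum_x\pi'_{sx}\,\delta_{vx}^{-1}\,\lambda_{xu}=0\qquad\text{for }s\in\operatorname{sp}(v). \tag{9}$$

For (8), put $T=\operatorname{ant}(v)$ and $W=T\cup\{u\}$. Define $S\in\mathcal A_{G_W}$ by keeping the parameters of $\Sigma_{T,T}$, setting $\omega_{uu}=1$ and $\omega_{us}=\varepsilon$, and giving all other edges at $u$ the parameter zero. Then $S_{T,T}=\Sigma_{T,T}$, and $S_{ux}=\varepsilon\pi_{sx}$ for $x\in T$.

For small $\varepsilon\ne0$, the matrix $S'=\Delta_{W,W}\circ S$ is positive definite. It lies in $\mathcal A_{G_W}$, because $W\neq V$. In $G_W$ every edge at $v$ has the form $p\to v$. By (2), the residual of $Y_v$ given its parents is therefore uncorrelated with $Y_u$ under $S'$. This residual is $\sum_x\lambda'_{xv}Y_x$, since $S'_{T,T}=\Sigma'_{T,T}$. Its covariance with $Y_u$ is $\varepsilon$ times the left side of (8), which proves (8).

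This argument used $\Sigma$ only through $\Sigma_{T,T}\in\mathcal A_{G_T}$. We may thus exchange $u$ with $v$ and $\Sigma$ with $\Sigma'$, and replace $\Delta$ by its entrywise inverse. This gives (9).

*Step 2: a formula for $\omega'_{uv}$.* Define a vector $z$ by $z_x=\lambda_{xu}\delta_{uv}/\delta_{xv}$, and let $\ell$ be column $v$ of $\Lambda'$. We evaluate $z^\top\Sigma'\ell$ in two ways.

Since $\Sigma'\Lambda'=\Pi'^\top\Omega'$, we have $z^\top\Sigma'\ell=\sum_s(\Pi'z)_s\,\omega'_{sv}$. Only $s\in\operatorname{sp}(v)\cup\{u,v\}$ can contribute, and the spouses contribute zero by (9). As $u$ and $v$ have no children, $(\Pi'z)_v=z_v=0$ and $(\Pi'z)_u=z_u=1$. So $z^\top\Sigma'\ell=\omega'_{uv}$.

Next put $\tau_{qx}=\delta_{uv}\delta_{qx}/\delta_{qv}-\delta_{ux}$, which is zero if $q=u$ or $x=v$. For $x\in\operatorname{fa}(v)$, equation (2) gives
$$\begin{aligned}(z^\top\Sigma')_x&=\delta_{ux}(\Lambda^\top\Sigma)_{ux}+\sum_q\lambda_{qu}\sigma_{qx}\tau_{qx}\\&=\delta_{ux}\sum_{s\in\operatorname{sp}(u)}\omega_{us}\pi_{sx}-\sum_{q\in\operatorname{pa}(u)}\beta_{qu}\sigma_{qx}\tau_{qx}.\end{aligned}$$
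Multiply by $\lambda'_{xv}$ and sum over $x$. The first part disappears by (8), leaving
$$\omega'_{uv}=\sum_{q\in\operatorname{pa}(u)}\ \sum_{p\in\operatorname{pa}(v)}\beta_{qu}\,\beta'_{pv}\,\sigma_{qp}\,\tau_{qp}. \tag{10}$$

*Step 3: conclusion.* The equations in the lemma say that $\tau_{qp}=0$ whenever $q\sim p$. By (P3) they make (10) vanish, so they are sufficient.

For the converse, choose any matrix of $\mathcal A_{G-u}$ near $I$ as the restriction of $\Sigma'$. This determines the restriction of $\Sigma$, which also lies in $\mathcal A_{G-u}$. We extend the latter to $\Sigma\in\mathcal A_G$ with arbitrary small coefficients $\beta_{qu}$. In this way the $\beta_{qu}$, the $\beta'_{pv}$ and the restriction of $\Sigma$ to $V\setminus\{u,v\}$ vary independently. If (10) always vanishes, then each $\sigma_{qp}\tau_{qp}$ vanishes identically. By (P3), $\tau_{qp}=0$ whenever $q\sim p$. ∎

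### A.4 Proof of Theorem 6

Let $u,v$ be distinct non-adjacent vertices of a MAG with $V=\operatorname{ant}(u)\cup\operatorname{ant}(v)$. Up to exchanging $u$ and $v$, one of the following holds.

- **(A)** The graph is connected and undirected.
- **(B)** Every edge at $v$ has the form $p\to v$.
- **(C)** The graph and the vertices $u,v$ are as in Lemma 14.
- **(D)** The vertices $u$ and $v$ lie in different connected components of the graph.

To see this, suppose first that one of the two vertices, say $u$, meets an undirected edge. Then $\operatorname{ant}(u)$ is its undirected component $U$. If $v\in U$, we have (A). If $v\notin U$ and $u\in\operatorname{ant}(v)$, then $V=\operatorname{ant}(v)$ and $v$ has a parent, which gives (B). If $u\notin\operatorname{ant}(v)$, then no edge leaves $U$, which gives (D).

Now suppose that neither vertex meets an undirected edge. If (C) fails, then, say, $V=\operatorname{ant}(v)\cup\{u\}$. This set contains no child or spouse of $v$, so (B) holds.

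*Necessity.* Let $\Delta$ preserve $G$. By Proposition 4(c) it preserves all induced subgraphs. Let $c,j,\dots,p,v$ be a binding trek.

Suppose that it has type (i), and put $u=c$. Replace $G$ by the subgraph induced by the trek, so that $V=\operatorname{ant}(u)\cup\operatorname{ant}(v)$. Equation (3) is unchanged when the trek is reversed, so we may use the four cases above.

- In case (A), Lemma 13 gives (3).
- In case (B), $v$ is not an inner vertex of the trek, since it would be a collider. So $u,j,\dots,p$ is a trek of $G-v$. Lemma 2(c) gives $(\Sigma'^{-1})_{uv}=0$, and Lemma 12 gives (3).
- In case (C), the first edge is $u\leftarrow j$ or $u\leftrightarrow j$. The second option would force the rest of the trek to be directed towards $v$, giving $V=\operatorname{ant}(v)\cup\{u\}$, which is excluded. So $j\in\operatorname{pa}(u)$, and likewise $p\in\operatorname{pa}(v)$. Since $j\sim p$, Lemma 14 gives (3).
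- Case (D) cannot occur.

Suppose that the trek has type (ii), and let $u,x_1,\dots,x_k=c$ be a path exposing $c$. Put $W=\operatorname{ant}(v)\cup\{u\}$. This set contains the path. It also contains the trek, because $\operatorname{ant}(c)\subseteq\operatorname{ant}(v)$. As $v$ has a parent, it meets no undirected edge, so all its edges in $G_W$ come from parents. As before, $c,j,\dots,p$ is then a trek of $H=G_W-v$. The exposing path shows that $u\in\operatorname{fa}(D)$, where $D$ is the district of $c$ in $H$. Lemma 2(c) and Lemma 12, both applied to $G_W$, give (3).

*Sufficiency.* We use induction on $\#V$, the case of one vertex being trivial. Assume (3) for all binding treks of $G$. A binding trek of an induced subgraph is binding in $G$, so $\Delta$ preserves all proper induced subgraphs. By Proposition 4(a), it suffices to verify Lemma 2(c) for $\Sigma'$ when $\Sigma\in\mathcal A_G$ is near $I$.

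Let $u,v$ be distinct and non-adjacent. If $\operatorname{ant}(u)\cup\operatorname{ant}(v)\ne V$, the required equation follows from (P2) and the induction hypothesis. Otherwise one of the four cases holds. Case (A) is Lemma 13. In case (D), both $\Sigma$ and $\Sigma'$ are block diagonal, with $u$ and $v$ in different blocks. In case (C), the equations of Lemma 14 are those of binding treks $u\leftarrow q\cdots p\to v$, so they hold.

It remains to treat case (B). Let $p\in\operatorname{pa}(v)$, and let $c,j,\dots,p$ be a trek of $G-v$ listed in Lemma 11. Appending $p\to v$ gives a trek of $G$. By Lemma 12 it suffices to show that this trek is binding.

If $c$ is not adjacent to $v$, the trek has type (i). Otherwise $c\in\operatorname{pa}(v)$ and $c\ne u$. Then the first edge has an arrowhead at $c$, and $u\in\operatorname{fa}(D)$ for the district $D$ of $c$. So $G-v$ contains a path from $u$ to $c$ whose first edge is $u\to x_1$ or $u\leftrightarrow x_1$ and whose other edges are bidirected. Take the last vertex of this path that is not adjacent to $v$. All later vertices are parents of $v$, so the subpath starting there exposes $c$. The trek therefore has type (ii). ∎

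### A.5 Proof of Corollary 8

In a directed acyclic graph, $j\sim p$ means that $j$ and $p$ have a common ancestor. A parent $c$ of $v$ is exposed exactly when $c$ has a parent outside $\operatorname{fa}(v)$. So $\operatorname{fa}(c)$ and $\operatorname{fa}(v)$ are incomparable exactly when $c$ and $v$ are distinct and non-adjacent, or one is an exposed parent of the other. The equations of the corollary are thus those of the binding treks with arrowheads at both ends.

By acyclicity, every binding trek of type (ii) has both arrowheads. Up to reversal, any remaining binding trek is a directed path $u\to j\to\dots\to p\to v$ with $u,v$ non-adjacent. Its equation is also the equation of the pair of edges $u\to j$ and $p\to v$. This pair is listed in the corollary, because $u\in\operatorname{fa}(j)\setminus\operatorname{fa}(v)$, $v\in\operatorname{fa}(v)\setminus\operatorname{fa}(j)$, and $u$ is an ancestor of $p$. ∎

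### A.6 Proof of Theorem 9

Failure of preservation is expressed by an existential formula of polynomial size. Its variables are the entries of $\Sigma$, of the Cholesky factors of $\Sigma$ and $\Delta\circ\Sigma$, and of the inverses of their blocks on the conditioning sets. So the problem lies in $\exists\mathbb R$.

Boege (2021, Proposition 3.10 and Section 5) shows that the following problem is $\exists\mathbb R$-hard. The input is a list $\mathcal L$ of statements and further statements $i_k\perp\!\!\!\perp j_k\mid C_k$ for $k=1,\dots,r$. The question is whether some positive definite matrix satisfies all of $\mathcal L$ and none of the further statements. We may assume $r\ge1$.

Introduce new variables $x$ and $(z_1,\dots,z_{2r})=(a_1,b_1,\dots,a_r,b_r)$. Let $\mathrm{CI}$ consist of $\mathcal L$ together with
$$a_k\perp\!\!\!\perp C_k,\qquad a_k\perp\!\!\!\perp j_k\mid C_k\cup\{i_k\},\qquad a_k\perp\!\!\!\perp b_k\mid j_k,\qquad x\perp\!\!\!\perp z_{l+1}\mid z_l,$$
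for $1\le k\le r$ and $1\le l<2r$. Write $\sigma_{ij\mid C}$ for a partial covariance. The new statements are equivalent to $\Sigma_{a_k,C_k}=0$ and
$$\sigma_{a_kj_k}=\sigma_{a_ki_k}\frac{\sigma_{i_kj_k\mid C_k}}{\sigma_{i_ki_k\mid C_k}},\qquad \sigma_{a_kb_k}=\frac{\sigma_{a_kj_k}\sigma_{j_kb_k}}{\sigma_{j_kj_k}},\qquad \sigma_{xz_{l+1}}=\frac{\sigma_{xz_l}\sigma_{z_lz_{l+1}}}{\sigma_{z_lz_l}}. \tag{11}$$
Let $\Delta$ double $\sigma_{xb_r}$ and fix all other entries.

If the answer to the instance is no, then every $\Sigma\in\mathcal A_{\mathrm{CI}}$ has $\sigma_{i_kj_k\mid C_k}=0$ for some $k$. By (11) it has $\sigma_{xb_r}=0$. So $\Phi_\Delta$ fixes every point of the model.

If the answer is yes, extend a witnessing matrix as follows. Give the new variables unit variance. Set $\sigma_{xa_1}$ and all $\sigma_{a_ki_k}$, $\sigma_{j_kb_k}$ and $\sigma_{b_ka_{k+1}}$ equal to $\varepsilon$. Define the entries on the left sides of (11) by those equations, and set all other new entries to zero. For small $\varepsilon\neq0$, both $\Sigma$ and $\Delta\circ\Sigma$ are positive definite, $\Sigma\in\mathcal A_{\mathrm{CI}}$, and $\sigma_{xb_r}\ne0$. Doubling this entry violates the last equation in (11), so $\Delta$ is not model-preserving. ∎

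### A.7 Proof of Theorem 10

*Necessity.* Fix a root set $C$ and put $T=\operatorname{de}(C)$. Write $\mathbf 1_C$ and $\mathbf 1_T$ for their indicator vectors. For each $x\in T\setminus C$, choose one parent in $T$ and give that edge coefficient one. Give all other directed edges coefficient zero. Then $\Pi^\top\mathbf 1_C=\mathbf 1_T$.

There are admissible matrices $\Omega$ tending to $\mathbf 1_C\mathbf 1_C^\top$ as $\varepsilon\downarrow0$. If $C$ lies in a district, take $\Omega=\mathbf 1_C\mathbf 1_C^\top+\varepsilon I$. If $C$ is an undirected component with Laplacian $L$, take $\Theta=\varepsilon^{-1}L+I/\#C$ on $C$, and let all other blocks of $\Omega$ be $\varepsilon I$.

In both cases $\Sigma\to\mathbf 1_T\mathbf 1_T^\top$. Hence $\Delta_{T,T}$ is a limit of positive definite matrices, and so is positive semidefinite.

*Sufficiency.* A positive semidefinite matrix whose off-diagonal entries vanish outside a chordal graph is a sum of positive semidefinite matrices supported on cliques of that graph (Agler et al., 1988). Let $\Sigma\in\mathcal A_G$, and choose $\varepsilon>0$ so that $\Omega-\varepsilon I$ is positive semidefinite. Applying the decomposition in each district gives $\Omega-\varepsilon I=\sum_C\Omega^C$, where each $\Omega^C$ is positive semidefinite and supported on a root set $C$. Writing $\pi_t^\top$ for row $t$ of $\Pi$, we obtain
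$$\Delta\circ\Sigma=\sum_C\Delta\circ(\Pi^\top\Omega^C\Pi)+\varepsilon\sum_{t\in V}\Delta\circ(\pi_t\pi_t^\top).$$
Each matrix in brackets is positive semidefinite and is supported on the descendants of a root set. By (4) and the Schur product theorem, every summand is positive semidefinite.

Given $y\neq0$, choose $t$ in the support of $y$ with no other descendant in that support. Then $y^\top(\Delta\circ\pi_t\pi_t^\top)y=\delta_{tt}y_t^2>0$. So $\Delta\circ\Sigma$ is positive definite.

The last assertion of the theorem now follows from Theorem 6. ∎
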